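# The Implicit Prior of Early-Stopped Langevin Dynamics Is Gaussian for Every Tame Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sahoo, Ali and Dobriban proposed to replace a Gaussian prior by early stopping of Langevin dynamics on the likelihood. We determine when this becomes exact as the prior grows diffuse, and what is sampled otherwise. Our results cover every bounded likelihood whose logarithm is locally Lipschitz and definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$, including generalized linear models, deep networks and transformers. We assume no convexity, integrability or functional inequality. We prove that the law of the dynamics at time $t$ is asymptotic, in total variation, to a finite mixture of conditioned versions of the posterior under the prior $\mathrm{Normal}(0,2tI_p)$. The conditioning sets and the weights do not depend on time. The full posterior is recovered from every starting point if and only if all bounded harmonic functions are constant. This holds for all log-concave likelihoods in the class, and for all bounded losses. We also show that a prior on the scale corresponds to a random stopping time, and give a discrete time version.

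## 1 Introduction

Let $F:\mathbb R^p\to\mathbb R$ be the negative log likelihood of a fixed data set, and write $\mu(dx)=e^{-F(x)}dx$. Under the prior $\mathrm{Normal}(0,I_p/\lambda)$, the posterior is
$$\Pi_\lambda(dx)\propto e^{-\lambda|x|^2/2}\,\mu(dx).$$
The standard Langevin sampler includes the gradient of the log prior in its drift, and runs until it mixes. Sahoo, Ali and Dobriban suggested dropping the prior, running
$$d\beta_t=-\nabla F(\beta_t)\,dt+\sqrt2\,dW_t, \tag{1}$$
and stopping at $t=1/\lambda$. Their motivation was the link between early-stopped gradient flow and ridge regression (Ali et al., 2019). They bounded the resulting error for Gaussian likelihoods, and for likelihoods that are strongly log-concave outside a ball.

### 1.1 The implicit prior, and this paper

Those assumptions make $\mu$ a finite measure, so that a diffuse prior has almost no effect. Implicit regularization matters most when $\mu$ is infinite, as it typically is for overparameterized models and separable data. Then $\Pi_\lambda$ has no limit as $\lambda\to0$, and (1) has no stationary distribution. Both laws escape to infinity, possibly along thin, curved and disconnected valleys of $F$.

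We ask which prior the dynamics uses in this situation. The answer is essentially independent of the model:

*at large times $t$, Langevin dynamics on the likelihood samples the posterior under a $\mathrm{Normal}(0,2tI_p)$ prior, conditioned on one of finitely many fixed sets.*

## 2 A look at the results

Take linear regression, $F(x)=|y-Xx|^2/2$, where $X$ has a null space of dimension $d>0$. On the row space, $\beta_t$ and $\Pi_\lambda$ have the same limit. On the null space, they are Gaussian with variances $2t$ and $1/\lambda$. So the two laws can merge only if $t\sim1/(2\lambda)$. We therefore write
$$\pi_t=\Pi_{1/(2t)}\propto e^{-|x|^2/(4t)}\mu,\qquad \pi_t^E=\pi_t(\,\cdot\mid E).$$
We write $\|\cdot\|$ for the total variation norm, and $P_t$ for the transition semigroup of (1).

Our main result says that a general model behaves in the same way, up to finitely many choices:
$$\Big\|\mathrm{Law}(\beta_t\mid\beta_0=x)-\sum_{i=1}^N h_i(x)\,\pi_t^{E_i}\Big\|\longrightarrow0\qquad(t\to\infty). \tag{2}$$

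This does not follow from a direct perturbation argument. Substituting $\pi_t$ into the Fokker–Planck equation leaves the residual $(x\cdot\nabla F)\,\pi_t/(2t)$, up to centering and sign. Even in linear regression, its norm is not integrable in time.

### 2.1 Overview of contributions

- We show that (1) always tracks the path $(\pi_t)$, and characterize when it reaches that path from every starting point (Theorem 1).
- We prove (2) for all tame likelihoods (Theorem 2). In particular, the space of bounded harmonic functions is always finite-dimensional.
- We answer, for diffuse priors, the question of Sahoo, Ali and Dobriban about which algorithm corresponds to a prior on the scale (Corollary 3).
- We extend (2) to the Langevin iteration with decreasing step sizes (Corollary 4).

### 2.2 Outline

Section 3 discusses earlier work. Section 4 treats the full posterior, and Section 5 the general case. Section 6 gives two examples, and Section 7 concludes. Proofs are in the appendix.

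## 3 Related work

The starting point is the paper of Sahoo, Ali and Dobriban. Maclaurin et al. (2015) had earlier interpreted early stopping as variational inference. For gradient descent, the behavior at infinity is described by margin maximization (Soudry et al., 2018), and o-minimality has been used to prove convergence (Kurdyka, 1998; Ji and Telgarsky, 2020). Menon et al. (2026) study the bias of Langevin dynamics with projected noise, and Larsson (2026) studies low temperature limits for analytic potentials.

For infinite $\mu$, Fornasier et al. (2025) show, in a study of Polyak–Łojasiewicz energies, that the law of (1) converges vaguely to zero. The profile "Boltzmann factor times Gaussian" appears in Aghion et al. (2019) for asymptotically flat potentials on the line. Bouin et al. (2019) prove it, with rates, for $F=\gamma\log|x|$. On manifolds, large time heat kernel behavior is known under curvature or Harnack assumptions (Li, 1986; Grigor'yan and Saloff-Coste, 2009), and Li and Tam (1992) relate bounded harmonic functions to ends. We know of no earlier result identifying the profile for general nonconvex potentials without assumptions of this kind.

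Several tools are borrowed. Lemma 4 is a form of the zero–two law (Derriennic, 1976). Lemma 7 adapts the asymptotic integration of Rosenlicht (1983) to families; for subanalytic integrands, see Cluckers and Miller (2011). Lemma 8 uses Knothe's triangular map and the Yomdin–Gromov parametrization. Valette and Valette (2020, 2021) prove other Poincaré inequalities on tame sets.

## 4 Sampling from the full posterior

We make two assumptions throughout.

**Assumption A1** (Bounded likelihood)**.** $F$ is locally Lipschitz and bounded below.

**Assumption A2** (Tameness)**.** $F$ is definable in $\mathbb R_{\mathrm{an,exp}}$, the real field with the exponential function and restricted analytic functions.

Assumption A2 holds for any finite formula built from arithmetic, $\exp$, $\log$, powers and maxima. So both assumptions hold for logistic and Poisson regression. They also hold for networks of any depth with ReLU, sigmoid, tanh or softmax attention layers, under the squared or cross-entropy loss. Under A1, the volume $\mu(|x|\le R)$ is $O(R^p)$, so (1) does not explode (Sturm, 1994).

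A bounded function $h$ is *harmonic* if $P_th=h$ for all $t$. The *Liouville property* says that all such functions are constant.

**Theorem 1** (Exact posterior inference by early stopping)**.** *Under A1 and A2,*
$$\lim_{s\to\infty}\ \sup_{t\ge s}\ \|\pi_sP_{t-s}-\pi_t\|=0. \tag{3}$$
*Moreover, $\|\mathrm{Law}(\beta_{1/(2\lambda)})-\Pi_\lambda\|\to0$ as $\lambda\to0$, from every starting point, if and only if the Liouville property holds.*

**Corollary 1** (Sufficient conditions)**.** *The convergence in Theorem 1 holds from every starting point if $F$ is convex, or if $F$ is bounded, or if $\mu(|x|\le R)=O(R^2)$.*

Two remarks are in order.

- Bounded $F$ includes every classifier above, however nonconvex, when the likelihood allows a fixed positive rate of uniform label noise.
- Statement (3) is uniform over an infinite horizon, and needs no mixing condition. One posterior sample at a small $\lambda$ can be carried by (1) to every smaller $\lambda$.

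### 4.1 The stopping time, and priors on the scale

Lemma 1 in the appendix implies that $R\mapsto\mu(|x|\le R)$ is regularly varying. We call its index $d\in[0,p]$ the *effective dimension*.

**Corollary 2** (The factor two is necessary)**.** *Assume the Liouville property and $d>0$. For each $c>0$, as $\lambda\to0$,*
$$\|\mathrm{Law}(\beta_{c/(2\lambda)})-\Pi_\lambda\|\to\|\mathrm{Law}(c\chi^2_d)-\mathrm{Law}(\chi_d^2)\|.$$

In particular, the rule $t=1/\lambda$ leaves a nonvanishing error when $d>0$.

**Corollary 3** (Priors on the scale)**.** *Assume the Liouville property. Consider the prior $x\mid\xi\sim\mathrm{Normal}(0,\xi I_p/\lambda)$, $\xi\sim\nu$, where $\int(\xi^{-p/2}+\xi^c)\,d\nu<\infty$ for some $c>0$. Independently of (1), draw $\xi^*$ from the law proportional to $\xi^{-(p-d)/2}\nu(d\xi)$. Then the total variation distance between $\mathrm{Law}(\beta_{\xi^*/(2\lambda)})$ and the posterior tends to zero as $\lambda\to0$.*

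For example, a multivariate Student prior corresponds to an inverse gamma stopping time, whose shape exceeds that of the hyperprior by $(p-d)/2$.

## 5 Beyond the Liouville property

A nonconvex likelihood may have several routes to infinity, and a trajectory may commit to one of them. This is the only obstruction to Theorem 1.

**Theorem 2** (The implicit prior of a tame likelihood)**.** *Under A1 and A2, the space of bounded harmonic functions has finite dimension $N$. It has a basis of positive functions $h_1,\dots,h_N$ with sum one, and there are disjoint definable sets $E_1,\dots,E_N$, depending only on $F$, such that (2) holds for every $x\in\mathbb R^p$.*

We comment on the result.

- The starting point affects only the weights. On each $E_i$, the implicit prior is Gaussian with the same variance $2t$.
- A set $E_i$ may have posterior probability tending to zero, and still attract the dynamics with positive probability. This is the main difficulty, since (3) says nothing about such sets.
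- The proof cuts space into finitely many pieces with Poincaré inequalities on spheres. The Green function then locates pieces that carry the trajectories, and separates them from all pieces of much larger mass.

### 5.1 A discrete time result

**Corollary 4** (Langevin Monte Carlo)**.** *Suppose also that $\nabla F$ is Lipschitz. Let $\tau_k$ be nonincreasing with $\sum\tau_k=\infty$ and $\sum\tau_k^2<\infty$, and put $t_k=\tau_1+\dots+\tau_k$. From any fixed $\beta^{(0)}$, iterate*
$$\beta^{(k)}=\beta^{(k-1)}-\tau_k\nabla F(\beta^{(k-1)})+\sqrt{2\tau_k}\,z^{(k)},\qquad z^{(k)}\overset{\mathrm{iid}}\sim\mathrm{Normal}(0,I_p).$$
*Then $\|\mathrm{Law}(\beta^{(k)})-\sum_iw_i\pi_{t_k}^{E_i}\|\to0$ for some probability vector $w$. Under the Liouville property, $\|\mathrm{Law}(\beta^{(k)})-\pi_{t_k}\|\to0$.*

## 6 Two examples

**Mixtures occur.** On $\mathbb R^3$, let $F(x)=\log(1+\exp(x_2^2+x_3^2-x_1^2))$. The dynamics is transient, because $e^{-F}\ge1/2$ on a solid cone. The slab $\{|x_1|\le1\}$ has finite $\mu$-measure and the Green function is bounded at infinity, so the expected time in the slab is finite. The drift of $x_1$ is bounded there. Hence each visit to $\{x_1=0\}$ is followed by unit time in the slab with probability bounded below, and the sign of $x_1$ is eventually constant. From the origin, each sign has probability $1/2$. Thus $N\ge2$.

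**Tameness cannot be dropped.** On $\mathbb R$, let $F(x)=\sin x$. Then $\beta_t/\sqrt t$ is asymptotically normal with variance $2/(\overline{e^F}\cdot\overline{e^{-F}})<2$, where bars denote averages over a period (Lifson and Jackson, 1962). Under $\pi_t$, the limiting variance is $2$.

## 7 Conclusion

For tame likelihoods, early stopping asymptotically supplies a Gaussian prior of variance $2t$, up to conditioning on one of finitely many sets. Our results hold for fixed data and dimension, and give no rate. It remains to find rates, to treat constant step sizes, and to compute $N$ for specific architectures under unbounded losses.

## 8 Appendix

### 8.1 Notation, and two geometric lemmas

Write $r=|x|$, let $\partial_r$ be the radial derivative, and let $S_r$ be the sphere of radius $r$. Let $\mu_r$ be $e^{-F}$ times surface measure on $S_r$. Integrals over subsets of $\mathbb R^p$ with no measure shown are against $\mu$. We identify measures with their $\mu$-densities.

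The semigroup $P_t$ is $\mu$-symmetric, has positive transition densities, and has Dirichlet form $\int|\nabla f|^2$. We write $\mathcal F$ for its extended Dirichlet space, and $P^D_t$ for the semigroup killed on leaving an open set $D$.

The symbol $\eta(R)$ denotes a bounded function decreasing to zero. Like the constant $C$, it may change from line to line. We use cell decomposition, definable choice, and the monotonicity theorem, which is uniform in definable families (van den Dries, 1998).

The next two lemmas are proved in Section 8.4.

**Lemma 1** (Radial integration by parts)**.** *Let $H$ be definable, with $\mu_r(H)>0$ for large $r$. There are $R_0$ and a positive definable $C^2$ function $v$ on $[R_0,\infty)$, with $\mu_r(H)/v(r)\to1$, such that the following hold. Write $\langle f\rangle_r=v(r)^{-1}\int_Hf\,d\mu_r$.*

*(a) There are a finite measure $M$ on $[R_0,\infty)$ and a function $a:H\to[0,1]$, with $\int_{H\cap\{r>R_0\}}a/(rv)<\infty$, with the following property. If $R_0\le R<R'$, $K=H\cap\{R<r<R'\}$, $f\in H^1_{\mathrm{loc}}$, and $|f|\le\varphi(r)$ with $\varphi$ continuous, then*
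$$\Big|\int_K\frac{\partial_rf}{v}-\langle f\rangle_{R'}+\langle f\rangle_R\Big|\le\int_{[R,R']}\varphi\,dM+\eta(R)\big(\varphi(R)+\varphi(R')\big)+\int_K\frac{a|\nabla f|}{v}. \tag{4}$$

*(b) If $\psi(R)=\int_R^\infty dr/v(r)$ is finite, then every $f\in\mathcal F$ with $0\le f\le1$ satisfies*
$$\langle f^2\rangle_R\le\psi(R)\int_{r>R}|\nabla f|^2+\eta(R). \tag{5}$$

By Cauchy–Schwarz, when $|f|\le1$ the left side of (4) is at most
$$\eta(R)\Big[1+\Big(\int_K\frac rv\,|\nabla f|^2\Big)^{1/2}\Big]. \tag{6}$$

The definable function $d(r)=1+rv'(r)/v(r)$ is eventually monotone. We call its limit the *index* of $H$. It is at most $p$, by A1. By Karamata's theorem (Bingham et al., 1987), the effective dimension exists and is the positive part of the index of $\mathbb R^p$.

If $\psi$ is finite, the index is at least $2$. Since $v(s)\le v(r)(s/r)^p$ for large $r\le s$, we then also have
$$r/v(r)\le p\,\psi(r)\qquad\text{for large }r. \tag{7}$$

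**Lemma 2** (Poincaré partition)**.** *For each $\varepsilon>0$ there are disjoint definable sets $H_1,\dots,H_J$ such that, for all large $r$, they have positive $\mu_r$-measure, cover almost all of $S_r$, and satisfy*
$$\int_{H_j}(f-c)^2\,d\mu_r\le\varepsilon^2r^2\int_{H_j}|\nabla f|^2\,d\mu_r. \tag{8}$$
*Here $f\in H^1(S_r)$, and $c$ is any median of $f$ under $\mu_r$ restricted to $H_j$.*

### 8.2 Proofs for Section 4

#### 8.2.1 Proof of Theorem 1

Add one coordinate on which $F$ does not depend. Volumes of balls then grow at least linearly, so the whole space has index at least one. Apply Lemma 3 below with $H=D=\mathbb R^{p+1}$. The semigroup preserves mass, and the masses of $U_t$ converge to a positive limit. So the one-sided bound of that lemma gives (3) in $\mathbb R^{p+1}$. Taking marginals gives (3).

Under the Liouville property, Lemma 4 gives $\|(\delta_xP_s-\pi_s)P_{t-s}\|\to0$ as $t\to\infty$, for each fixed $s$. With (3), this proves convergence. Conversely, convergence implies
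$$h(x)-h(x')=\int h\,d(\delta_xP_t-\delta_{x'}P_t)\to0$$
for every bounded harmonic $h$. □

#### 8.2.2 Statement and proof of helper Lemma 3

**Lemma 3.** *Let $H,v$ be as in Lemma 1, with index $d_\infty>0$, and put*
$$U_t=\frac{e^{-r^2/(4t)}}{\sqrt t\,v(\sqrt t)}.$$
*Let $D$ be open, with $\int_{(D\setminus H)\cap\{r>R_0\}}1/(rv)<\infty$. Then $\int_HU_t$ has a finite positive limit, $\int_{D\setminus H}U_t\to0$, and*
$$\lim_{s\to\infty}\ \sup_{t\ge s}\ \|(P^D_{t-s}U_s-U_t)_+\|=0.$$

*Proof.* Enlarge $R_0$ so that $d(r)$ is monotone with values in $[d_\infty/2,2d_\infty]$, and remove $\{r\le R_0\}$ from $H$. Take $t\ge R_0^2$ and put $z=r/\sqrt t$. For $r\ge R_0$,
$$rv(r)U_t\le b(z):=(z^{d_\infty/2}+z^{2d_\infty})e^{-z^2/4}. \tag{9}$$
For fixed $z$, the left side tends to $z^{d_\infty}e^{-z^2/4}$. For fixed $x$, $U_t\to0$. Dominated convergence gives the first two claims.

*The residual.* Let primes denote radial derivatives. Direct calculation gives
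$$\partial_tU-\frac{(vU')'}{v}=\frac{d(r)-d(\sqrt t)}{2t}\,U. \tag{10}$$
Since $d(\cdot)$ is bounded and monotone, $\int|d(z\sqrt t)-d(\sqrt t)|\,dt/t\le C|\log z|$. By (9), the absolute value of (10) therefore has finite integral over $H$ and over time.

Each of $|\partial_tU|$, $|U'|^2/U$, $|U'|/r$ and $|(vU')'|/v$ is at most $C(1+z^2)U/t$. By (9),
$$\int_{R_0^2}^\infty(1+z^2)\,U_t\,\frac{dt}{t}\le\frac{C}{rv(r)}\qquad(r\ge R_0), \tag{11}$$
and the same integral is bounded on $\{r\le R_0\}$.

Let $f\in H^1(\mu)$ vanish off $D$, with $|f|\le1$. Apply (4) to $fvU'$, with $R=R_0$ and $R'\to\infty$:
$$\Big|\int_H\Big(\nabla f\cdot\nabla U+f\frac{(vU')'}v\Big)\Big|\le\int v|U'|\,dM+C|vU'|(R_0)+\int_Ha\frac{|(vU')'|}{v}+\int_Ha|U'||\nabla f|.$$
By (11), the first three terms on the right are integrable in time. So are
$$\int_Ha^2|U'|^2/U\qquad\text{and}\qquad\int_{D\setminus H}\big(|\partial_tU|+|U'|^2/U\big).$$
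Combining these bounds with (10) and Cauchy–Schwarz, we obtain an integrable function $\alpha(t)$ such that
$$\Big|\int(f\,\partial_tU+\nabla f\cdot\nabla U)\Big|\le\alpha(t)\|f\|_\infty+\Big(\alpha(t)\int U|\nabla f|^2\Big)^{1/2} \tag{12}$$
for all bounded $f\in H^1(\mu)$ vanishing off $D$.

*A relative entropy estimate.* Let $u_t=P^D_{t-s}U_s$. For $\kappa>0$, put $g=u/(U+\kappa)$ and $\hat g=\min(\max(g,1),2)$. Let $\Phi$ be the convex function with $\Phi(0)=0$ and $\Phi'(g)=\hat g-1$, and set
$$f=g\Phi'(g)-\Phi(g)=(\hat g^2-1)/2.$$
Since $\Phi'(g)\in H_0^1(D;\mu)$, we may use it as a test function. This gives
$$\frac{d}{dt}\int(U+\kappa)\Phi(g)=-\int(U+\kappa)|\nabla\hat g|^2-\int(f\,\partial_tU+\nabla f\cdot\nabla U)\le3\alpha(t),$$
by (12), $|f|\le3/2$ and $|\nabla f|\le2|\nabla\hat g|$.

The integral on the left vanishes at $t=s$. Letting $\kappa\to0$, Fatou's lemma gives $\int U_t\Phi(u_t/U_t)\le3\int_s^\infty\alpha(t')\,dt'$. Finally, $(g-1)_+\le\delta+\Phi(g)/\delta$ for every $\delta\in(0,1]$, and $\int_DU_t$ is bounded. The last claim follows. □

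#### 8.2.3 Statement and proof of helper Lemma 4

**Lemma 4.** *For $f\in L^1(\mu)$, there is a harmonic $h$ with $|h|\le1$ and $\lim_t\|P_tf\|=\int fh$.*

*Proof.* Define the seminorm $\|f\|_*=\lim_t\|P_tf\|$. Fix $s>0$, and let $T=P_s-I$.

Suppose first that $f$ is bounded with compact support. The spectral theorem gives $\|P_tT^kf\|_{L^2}\le Ct^{-k}$. The ball $\{r\le t\}$ has measure $O(t^p)$. The mass of $|P_tT^kf|$ outside this ball tends to zero, by summing over unit shells $B$ the Davies–Gaffney inequality (Davies, 1992)
$$\|1_BP_tf\|_{L^2}\le e^{-\mathrm{dist}(B,\,\mathrm{supp}f)^2/(4t)}\|f\|_{L^2}.$$
Hence $\|T^kf\|_*=0$ for $k>p/2$.

If $g\in L^1$ and $\|T^2g\|_*=0$, then $n\|Tg\|_*=\|P_{ns}g-g\|_*\le2\|g\|$ for all $n$, so $\|Tg\|_*=0$. By downward induction on $k$, and then by density, $\|Tf\|_*=0$ for all $f\in L^1$.

Given $f$, the Hahn–Banach theorem provides $h\in L^\infty$ with $\int fh=\|f\|_*$ and $|\int gh|\le\|g\|_*$ for all $g$. Thus $|h|\le1$, and $h$ annihilates the range of every $P_s-I$. So $h$ has a harmonic version. □

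#### 8.2.4 Proofs of Corollaries 1–3

For Corollary 1, the Liouville property is classical in each case. For convex $F$, it follows from reflection coupling (Lindvall and Rogers, 1986). For bounded $F$, the equation $\mathrm{div}(e^{-F}\nabla h)=0$ is uniformly elliptic (Moser, 1961). Quadratic volume growth implies recurrence (Sturm, 1994).

For Corollary 2, we may replace $\mathrm{Law}(\beta_{ct})$ by $\pi_{ct}$. The ratio of $\pi_{ct}$ to $\pi_t$ is radial. By the limit following (9), the law of $r^2/(2t)$ under $\pi_{ct}$ converges in total variation to that of $c\chi_d^2$.

For Corollary 3, let $t=1/(2\lambda)$ and $Z(t)=\int e^{-r^2/(4t)}$. By Karamata's theorem, $Z$ is regularly varying with index $d/2$. The posterior is the mixture of the $\pi_{\xi t}$ with weights proportional to
$$\xi^{-p/2}\,\frac{Z(\xi t)}{Z(t)}\,\nu(d\xi).$$
The density here tends to $\xi^{-(p-d)/2}$. By monotonicity of $Z$ and Potter's bound, it is at most $C(\xi^{-p/2}+\xi^c)$. Dominated convergence and Theorem 1 finish the proof. □

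### 8.3 Proofs for Section 5

In the recurrent case the Liouville property holds, and Theorem 1 gives Theorem 2 with $E_1=\mathbb R^p$. So assume transience, which forces $p\ge3$.

Fix the partition of Lemma 2 with $\varepsilon=1/(8p)$, and call its sets *horns*. Lemma 1 attaches a function $v_j$ to each horn. Call $H_j$ *transient* if $\psi_j(r)=\int_r^\infty ds/v_j(s)$ is finite. We deduce Theorem 2 from the following result.

**Theorem 3** (Invariant events occupy horns)**.** *Let $A$ be a shift-invariant event of positive probability, and let $h(x)=\mathbb P_x(A)$. There is a nonempty union of horns $E$ such that $\int h\,d\pi_t^{H_l}\to1$ for every horn $H_l\subset E$, and*
$$\lim_{s\to\infty}\ \sup_{t\ge s}\ \|\pi_s^EP_{t-s}-\pi_t^E\|=0. \tag{13}$$

#### 8.3.1 Proof of Theorem 2

By Theorem 3, disjoint invariant events receive disjoint sets of horns. So the invariant $\sigma$-field consists, up to null sets, of $N\le J$ atoms. Let $h_i$ and $E_i$ be the corresponding functions and sets.

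A bounded harmonic function satisfies $h(x)=\mathbb E_x\lim_th(\beta_t)$. It therefore equals $\sum c_ih_i$, with $|c_i|\le\|h\|_\infty$. Theorem 3 gives $\int h_l\,d\pi_s^{E_i}\to1\{i=l\}$, so the $h_i$ form a basis. By Lemma 4,
$$\lim_{t\to\infty}\Big\|\Big(\delta_xP_s-\sum_ih_i(x)\pi_s^{E_i}\Big)P_{t-s}\Big\|\le\sum_l\Big|h_l(x)-\sum_ih_i(x)\int h_l\,d\pi_s^{E_i}\Big|.$$
The right side tends to zero as $s\to\infty$. Now (13) gives (2). □

#### 8.3.2 Proof of Theorem 3

Since $h(\beta_t)\to1_A$ almost surely, we can choose $x_0$ with $h(x_0)^2\ge1/2$. Let $G$ be the Green function with pole $x_0$, as a density against $\mu$. For open $D\ni x_0$, let $\zeta$ be the exit time and $G_D$ the killed Green function. We use the following standard facts (Pinsky, 1995; Fukushima et al., 2011).

- **(G1)** Off $x_0$, $G$ is positive, $C^1$ and harmonic. It tends to infinity at $x_0$, and is bounded outside each neighborhood of $x_0$. Also $\int\theta(G)|\nabla G|^2=\int_0^\infty\theta(b)\,db$ for $\theta\ge0$.
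- **(G2)** If $w$ is a difference of bounded excessive functions, then $\int G|\nabla w|^2<\infty$. Indeed, the martingale part of $w(\beta_t)$ is bounded in $L^2$.
- **(G3)** The function $\Psi=G-G_D$ is the Green potential of the law $\omega$ of $\beta_\zeta$ on $\{\zeta<\infty\}$. It is bounded and lies in $\mathcal F$, and $\int\nabla\Psi\cdot\nabla f=\int f\,d\omega$ for quasi-continuous $f\in\mathcal F$. For $D=\{G>b\}$, it equals $\min(G,b)$.
- **(G4)** A compact set $S\subset D$ is hit before $\zeta$ with probability at least $\mathrm{Cap}(S)\inf_SG_D$.

For any set as in Lemma 1(b), (5) and (G4) give
$$\mathbb P_{x_0}(\text{hit }S\text{ before }\zeta)\ge\kappa\big(\langle1_S\rangle_R-\eta(R)\big)\quad\text{for Borel }S\subset S_R\cap D\cap\{G_D\ge\kappa\psi(R)\}. \tag{14}$$
Take $D=\mathbb R^p$ and $\kappa=3$. On any transient horn $H_l$, we get
$$G<3\psi_l(r)\ \text{ on a }\mu_r\text{-fraction at least }2/3-o(1)\text{ of }H_l\cap S_r. \tag{15}$$

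*Step 1: choosing the horns.* Let $H_j$ be the transient horn given by Lemma 5 below. Let $H$ be the union of the horns with $v_l=O(v_j)$. From now on $v,\psi,\langle\cdot\rangle$ and $U_t$ refer to $H$, so $v\asymp v_j$ and $\psi\asymp\psi_j$.

Call the other horns *heavy*. For a heavy horn $H_l$, the definable ratio $\sigma=v/v_l$ eventually decreases to zero, and hence $\psi_l\le\sigma\psi$. By (15), for large $r$,
$$G/\psi<3\sigma\ \text{ on more than half of }H_l\cap S_r. \tag{16}$$
By Lemma 5 and (15) for $H_j$, there are $\kappa\in(0,1)$ and $R_n\to\infty$ with
$$\langle1\{h\ge\kappa,\ G\ge2\kappa\psi\}\rangle_{R_n}\ge2\kappa. \tag{17}$$

*Step 2: a domain that nearly avoids the heavy horns.* Choose $\delta>0$ and a large $R>|x_0|$ such that $2\delta+\eta(R)\le\kappa^3$, with $\eta$ from Lemma 6. Put
$$D=\{G>\delta\,\psi(\max(r,R))\}.$$
Apply Lemma 6 to this domain. Its function $m$ is at most $\delta$ off $D$, and hence $\omega$-almost everywhere. By Markov's inequality, $\langle1\{G-G_D\ge\kappa\psi\}\rangle_{R'}\le\kappa$ for all $R'>R$. So (17) gives, for large $n$,
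$$\langle1_D\,1\{h\ge\kappa,\ G_D\ge\kappa\psi\}\rangle_{R_n}\ge\kappa. \tag{18}$$

Next apply Lemma 6 to $\{G>b\}$, with $b>\sup_{r\ge R}G$, and let $R'\to\infty$. It shows that $m=\min(G/\psi,1)$ satisfies $\int_{r>R}\psi|\nabla m|^2<\infty$. For large $r$, we have $m>\delta$ on $D$, while (16) puts the medians of $m$ on each heavy horn below $\delta/2$. By (8),
$$\mu_r(D\setminus H)\le Cr^2\int|\nabla m|^2\,d\mu_r.$$
Together with (7), this shows that $H$ and $D$ satisfy the hypotheses of Lemma 3.

*Step 3: trajectories in $A$ can remain in $D$.* Let $q(x)=\mathbb P_x(A,\ \zeta=\infty)$. Then $q\le h$, $q=0$ off $D$, and $P_t^Dq=q$. On $\{\zeta=\infty\}$, both $h(\beta_t)$ and $q(\beta_t)$ tend to $1_A$ almost surely. On $\{\zeta<\infty\}$, the path up to time $\zeta$ is bounded. So almost surely only finitely many of the sets
$$S_{R_n}\cap D\cap\{h\ge\kappa,\ G_D\ge\kappa\psi,\ q\le1/2\}$$
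are hit before $\zeta$. By (14), their normalized measures tend to zero. By (18),
$$\liminf_n\,\langle q\rangle_{R_n}\ge\kappa/2. \tag{19}$$

Since $q(x)=h(x)-\mathbb E_x[h(\beta_\zeta);\zeta<\infty]$, (G2) applies to $q$. Its gradient vanishes almost everywhere off $D$. Hence $\int_{r>R}\psi|\nabla q|^2<\infty$.

Call a horn $H_l\subset H$ *principal* if $v_l/v$ has a positive limit, and let $q_l(r)$ be the mean of $q$ on $H_l\cap S_r$. By (4), (6), (7) and Cauchy–Schwarz, a principal horn satisfies
$$\sup_{r\le r'\le2r}|q_l(r')-q_l(r)|\to0. \tag{20}$$
By (7) and (8), $(q-q_l(r))^2/(rv)$ is integrable over $H_l$ near infinity. With (9) and (20), this gives
$$\int_{H_l}|q-q_l(\sqrt t)|\,U_t\to0. \tag{21}$$
The $U_t$-mass of each principal horn has a positive limit. The $U_t$-mass of the rest of $H\cup D$ tends to zero. So (19) implies that $I_t=\int qU_t$ has $\limsup I_t>0$.

*Step 4: the profile.* Let $u_t=P^D_{t-s}U_s$. By symmetry, $\int qu_t=I_s$. Lemma 3 then gives $I_s\le\inf_{t\ge s}I_t+o(1)$. Hence $I_t$ converges to a positive limit, and
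$$\sup_{t\ge s}\|q(u_t-U_t)\|\to0\qquad(s\to\infty). \tag{22}$$

For fixed $s$, the almost sure convergence of $q(\beta_t)$ gives $\int q(1-q)u_t\to0$. By (22), $\int q(1-q)U_t\to0$. By (20) and (21), each principal $q_l$ therefore converges to $0$ or to $1$.

Let $E$ be the union of the principal horns with limit $1$. Then $\|(q-1_E)U_t\|\to0$. In particular $E$ is nonempty, and the first claim follows from $h\ge q$. Finally,
$$P_{t-s}(1_EU_s)\ge q\,P^D_{t-s}(1_EU_s)=qu_t-q\,P_{t-s}^D(1_{E^c}U_s).$$
The last term has mass $\int_{E^c}qU_s\to0$. With (22), this shows that $(1_EU_t-P_{t-s}(1_EU_s))_+$ has vanishing mass, uniformly in $t\ge s$. Since $\int_EU_t$ converges to a positive limit, (13) follows. □

#### 8.3.3 Statement and proof of helper Lemma 5

**Lemma 5.** *There are a transient horn $H_j$, a constant $c>0$, and arbitrarily large radii $r$ at which $h^2G\ge c\psi_j(r)$ on at least half of $H_j\cap S_r$.*

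*Proof.* Suppose not. Put $\phi=h\sqrt G$ and $Y=\sqrt G\,|\nabla h|+h|\nabla\sqrt G|$, so that $|\nabla\phi|\le Y$. For $r>|x_0|$, Green's formula gives
$$\int(G\,\partial_rh^2-h^2\partial_rG)\,d\mu_r=h(x_0)^2+2\int_{|x|<r}G|\nabla h|^2\ge\tfrac12.$$
Hence
$$\int\phi Y\,d\mu_r\ge1/4. \tag{23}$$

We need two energy bounds. Take $R_0>|x_0|+1$. By (G1), the part of $\int_{R_0<r<R}|\nabla G|^2/G$ where $G\ge R^{-p}$ is at most $p\log R+C$. The remaining part is at most $R^{-p}\int_{R_0<r<R}|\nabla\log G|^2$. This is bounded, by A1 and the Caccioppoli inequality $\int\chi^2|\nabla\log G|^2\le4\int|\nabla\chi|^2$ for cutoffs $\chi$ vanishing near $x_0$. With (G2), we get
$$\int_{R_0<r<R}Y^2\le\tfrac p2\log R+C. \tag{24}$$
On $\{\phi^2\le b\}$ we have $h^2\le\min(1,b/G)$. So (G1) and (G2) also give
$$\int_{\phi^2\le b}(\phi Y)^2\le2b\int G|\nabla h|^2+\tfrac12\int\min(1,b/G)^2|\nabla G|^2\le Cb. \tag{25}$$

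Fix $\delta>0$. For a transient horn, let $X_j(r)$ be the $\mu_r$-integral of $\phi Y$ over $H_j\cap\{\phi^2\le\delta\psi_j(r)\}$. For any other horn, let it be the integral over all of $H_j$. Put $X_0(r)=2\varepsilon r\int Y^2d\mu_r$.

By our supposition, for large $r$ a median $c$ of $\phi$ on a transient horn has $c^2\le\delta\psi_j/4$. Hence $\phi\le2|\phi-c|$ wherever $\phi^2>\delta\psi_j$. By (8) and (23),
$$\sum_{j=0}^JX_j(r)\ge1/4\qquad\text{for large }r. \tag{26}$$

We now average over $r$. For a weight $w>0$ with $\int^\infty w\,dr=\infty$, define the subadditive functional
$$\mathcal A_w(X)=\limsup_{R\to\infty}\frac{\int^RXw\,dr}{\int^Rw\,dr}.$$

- With $w_0=1/r$, (24) gives $\mathcal A_{w_0}(X_0)\le\varepsilon p=1/8$.
- If $H_j$ is not transient, take $w_j=1/v_j$. Since $\phi$ is bounded at infinity, (25) gives $\int^\infty X_j^2\,dr/v_j<\infty$. So $\mathcal A_{w_j}(X_j)=0$.
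- If $H_j$ is transient, (25) gives $\int_R^\infty X_j^2\,dr/v_j\le C\delta\psi_j(R)$, and so $\int_R^\infty X_j\,dr/v_j\le C\sqrt\delta\,\psi_j(R)$. Lemma 7, in the variable $1/r$, provides a definable $w_j\asymp1/(v_j\psi_j)$. Summing over intervals on which $\psi_j$ halves gives $\mathcal A_{w_j}(X_j)\le C\sqrt\delta$.

The constants here do not depend on $\delta$. The weights are definable, so one of them, say $w$, eventually has the smallest logarithmic derivative. Then every $w/w_j$ is eventually nonincreasing.

If $c>\mathcal A_{w_j}(X_j)$, the integrals $\int^R(X_j-c)w_j\,dr$ are bounded above. By the second mean value theorem, so are the integrals $\int^R(X_j-c)w\,dr$. Thus $\mathcal A_w(X_j)\le\mathcal A_{w_j}(X_j)$. Now (26) gives $1/4\le1/8+C\sqrt\delta$, which fails for small $\delta$. □

#### 8.3.4 Statement and proof of helper Lemma 6

**Lemma 6.** *Let $H$ be as in Step 1. Let $D\ni x_0$ be any open set, with $\Psi,\omega$ as in (G3). For large $R<R'$, put $\tilde\psi=\psi(\min(\max(r,R),R'))$ and $m=\min(\Psi/\tilde\psi,1)$. Then*
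$$\int_{R<r<R'}\psi|\nabla m|^2+\langle m^2\rangle_{R'}\le2\int m\,d\omega+\eta(R),$$
*where $\eta$ does not depend on $D$ or $R'$.*

*Proof.* Let $K=\{R<r<R'\}$ and $\mathcal E=\int_K\psi|\nabla m|^2$. We have $m\in\mathcal F$, and $\Psi=\tilde\psi m$ wherever $m<1$. So (G3) gives
$$\int m\,d\omega=\int\tilde\psi|\nabla m|^2-\frac12\int_K\frac{\partial_r(m^2)}{v}. \tag{27}$$
By (5), the first term on the right is at least $\mathcal E+\langle m^2\rangle_{R'}-\eta(R)$. By (6) and (7),
$$\frac12\int_{K\cap H}\frac{\partial_r(m^2)}v\le\frac12\langle m^2\rangle_{R'}+\eta(R)(1+\sqrt{\mathcal E}).$$

Now take a heavy horn $H_l$, with $\sigma=v/v_l$. Since $\Psi\le G$, (16) shows that a median $c$ of $m$ on $H_l\cap S_r$ is at most $3\sigma$. On $\{m\ge6\sigma\}$ we thus have $m\le2|m-c|$. By (8) and (7),
$$\int_{K\cap H_l\cap\{m\ge6\sigma\}}\frac{m|\nabla m|}{v}\le2\varepsilon p\int_{K\cap H_l}\psi|\nabla m|^2.$$
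These terms sum to at most $\mathcal E/4$.

For the rest of $H_l$, let $f=\min(m^2/\sigma,36\sigma)$. Then
$$\nabla f=1\{m<6\sigma\}\,\nabla(m^2)/\sigma+\xi,\qquad|\xi|\le36|\sigma'|.$$
On $K$ we have $|f|\le36\sigma(R)$ and $|\nabla f|\le12|\nabla m|+|\xi|$. Also $\int_{K\cap H_l}|\xi|/v_l\le C\sigma(R)$. Apply (4) to $f$ on $H_l$, and use $\sigma v_l=v$ and $r/v_l\le p\psi$. This gives
$$\Big|\int_{K\cap H_l\cap\{m<6\sigma\}}\frac{\partial_r(m^2)}{v}\Big|\le\eta(R)(1+\sqrt{\mathcal E}).$$

Substituting into (27),
$$\int m\,d\omega\ge\tfrac34\mathcal E+\tfrac12\langle m^2\rangle_{R'}-\eta(R)(1+\sqrt{\mathcal E}).$$
The inequality $\eta\sqrt{\mathcal E}\le\mathcal E/4+\eta^2$ completes the proof. □

#### 8.3.5 Proof of Corollary 4

Assume $F\ge0$, let $L$ be the Lipschitz constant of $\nabla F$, and put $g_k=\mathbb E|\nabla F(\beta^{(k-1)})|^2$. Once $\tau_k\le1/L$,
$$\mathbb EF(\beta^{(k)})\le\mathbb EF(\beta^{(k-1)})-\tau_kg_k/2+Lp\,\tau_k.$$
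Multiplying by $\tau_k^2$ and summing by parts gives $\sum\tau_k^3g_k<\infty$. The usual Girsanov comparison (Dalalyan, 2017) yields
$$D_{\mathrm{kl}}\big(\mathrm{Law}(\beta^{(k)})\,\big\|\,\mathrm{Law}(\beta^{(n)})P_{t_k-t_n}\big)\le\frac{L^2}4\sum_{j>n}(\tau_j^3g_j+p\,\tau_j^2).$$
By Pinsker's inequality and Theorem 2,
$$\lim_{n\to\infty}\limsup_{k\to\infty}\Big\|\mathrm{Law}(\beta^{(k)})-\sum_i\mathbb Eh_i(\beta^{(n)})\,\pi_{t_k}^{E_i}\Big\|=0.$$
Take $w$ to be a limit point of the vectors $(\mathbb Eh_i(\beta^{(n)}))_i$. Under the Liouville property, use Theorem 1 in place of Theorem 2. □

### 8.4 Proofs of the geometric lemmas

Integrals of definable functions need not be definable. We first show that this failure costs only a bounded factor.

#### 8.4.1 Statement and proof of helper Lemma 7

**Lemma 7.** *Let $\rho(z,y)\ge0$ be definable on $\mathbb R^k\times(0,1)$. Apart from finitely many $y$ for each $z$, the set $\{\rho>0\}$ is a finite disjoint union of definable bands $\{z\in B,\ b_0(z)<y<b_1(z)\}$, on each of which some definable $\Gamma$ satisfies $\rho/C\le\partial_y\Gamma\le C\rho$.*

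*Proof.* By cell decomposition, it suffices to find $C$ and finitely many definable $\Gamma$ with the following property. For each $z$ and all but finitely many $y$ with $\rho>0$, one of them satisfies $\rho/C\le|\partial_y\Gamma|\le C\rho$.

Suppose there are none. By compactness, some elementary extension contains a point $(z,y)$ with $\rho>0$ at which these inequalities fail for every definable $\Gamma$ and real $C$, and with $y$ outside the definable closure $\mathbb M$ of $z$. Every $\mathbb M$-definable set containing $y$ contains an $\mathbb M$-definable open interval around $y$. So $\varphi(y)\mapsto\varphi'(y)$ is a derivation on the definable closure of $\mathbb M\cup\{y\}$.

Write $g\preceq\tilde g$ if $|g|\le n|\tilde g|$ for some integer $n$, and $g\prec\tilde g$ if $n|g|<|\tilde g|$ for every $n$. Write $g\asymp\tilde g$ if $g\preceq\tilde g\preceq g$. Call $g\ne0$ *flat* if $g\asymp c$ for some $c\in\mathbb M$, and *steep* otherwise. Put $g^\dagger=g'/g$. We claim that
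$$e\preceq1\ \text{ and }\ g\text{ steep}\quad\Longrightarrow\quad e'\prec g^\dagger. \tag{28}$$
Otherwise $|g^\dagger|\le n|e'|$ and $|e|\le n$ on an $\mathbb M$-definable interval around $y$, on which we may take $e,g$ to be $C^1$, $e$ monotone and $g\ne0$. Then $\log|g|$ oscillates by at most $2n^2$ on that interval. The interval contains a point of $\mathbb M$, so $g$ is flat, a contradiction.

We use two published results.

- Definable functions are given piecewise by terms in the field operations, restricted analytic functions, $\exp$ and $\log$ (van den Dries et al., 1994).
- If a model of the theory of $\mathbb R_{\mathrm{an}}$ is generated over $\mathbb M$ by $n$ elements, then any $n+1$ of its nonzero elements have a nontrivial product of integer powers that is flat. This is the valuation inequality (van den Dries, 1997).

Let $\mathbb K$ be the $\mathbb R_{\mathrm{an}}$-definable closure of $\mathbb M$, $y$, and the values of the subterms of a term for $\rho(z,y)$. By induction on terms, the derivatives of these values lie in $\mathbb K$. Every element of $\mathbb K$ is an $\mathbb R_{\mathrm{an}}$-definable function, with parameters in $\mathbb M$, of a maximal independent subset of these generators. Such a function is $C^1$ at an independent tuple. So the chain rule shows that $\mathbb K$ is closed under the derivation.

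Suppose $g_1,\dots,g_\ell\in\mathbb K$ are steep, with $g_1^\dagger\prec\dots\prec g_\ell^\dagger$. Suppose a nontrivial product of their powers equals $ce$, with $c\in\mathbb M$ and $e\asymp1$. Then $e'\asymp e^\dagger\asymp g_i^\dagger$ for the largest index $i$ that occurs, contradicting (28). So the length $\ell$ is bounded. If $\mathbb K$ has steep elements, it therefore has one, $g$, with $g^\dagger\preceq\tilde g^\dagger$ for all steep $\tilde g\in\mathbb K$.

We now find $\Gamma$ with $\Gamma'\asymp\rho$, which is the desired contradiction.

- If $\rho\asymp c\in\mathbb M$, take $\Gamma=cy$.
- Otherwise let $b=\rho/g^\dagger$. If $b\asymp c\in\mathbb M$, take $\Gamma=c\log|g|$.
- Otherwise $b$ is steep, and $e=g^\dagger/b^\dagger\preceq1$. By (28), $e^\dagger\prec g^\dagger/e=b^\dagger$. So $\Gamma=be$ has $\Gamma'=be(b^\dagger+e^\dagger)\asymp bg^\dagger=\rho$. □

#### 8.4.2 Statement and proof of helper Lemma 8

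**Lemma 8.** *Let $\rho$ range over a definable family of nonnegative integrable functions on $(0,1)^n$. For each of the following properties, $\{\rho>0\}$ can be partitioned, up to a null set, into boundedly many pieces $X$ having that property. All objects are definable in the parameter, and $C$ does not depend on it.*

*(i) There are a bijection $\gamma:(0,1)^n\to X$, a number $m>0$ and a function $e$ with values in $[1/C,C]$, such that $\gamma$ pushes $m\,e(u)\,du$ to $\rho\,dx$ on $X$.*

*(ii) $X$ is open, and $\inf_c\int_X(f-c)^2\rho\,dx\le C\int_X|\nabla f|^2\rho\,dx$ for all $f\in C^1(X)$.*

*Proof.* We use induction on $n$; the case $n=0$ is trivial. Write $x=(z,y)$, with $y$ the last coordinate. By Lemma 7, we may work on one band, with the comparable density $\tilde\rho=\partial_y\Gamma$.

The fiber mass $\rho_0(z)=\int\tilde\rho\,dy$ is definable, and finite for almost every $z$. The quantile function $T(z,u)$, $0<u<1$, of the normalized fiber density is also definable. The bijection $(z,u)\mapsto(z,T(z,u))$ pushes $\rho_0\,dz\,du$ to $\tilde\rho\,dz\,dy$. Applying the induction hypothesis to $\rho_0$, and absorbing $\rho/\tilde\rho$ into $e$, proves (i).

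For (ii), subdivide so that the base is open, $T$ is $C^1$, and $\tilde\rho$ is monotone in $y$. After a reflection, take it nonincreasing. Then $T$ is convex in $u$, so $0<\partial_uT\le2$ for $u\le1/2$. Put
$$\bar f(z)=4\int_{1/4}^{1/2}f(z,T(z,u))\,du.$$
On a fiber, for $y<y'$, monotonicity gives $(f(y)-f(y'))^2\tilde\rho(y')\le\int|\partial_yf|^2\tilde\rho\,dy$. Integrating over pairs shows that the fiber has Poincaré constant at most one. Since $\bar f$ is an average over a quarter of the fiber's mass,
$$\int(f-\bar f)^2\tilde\rho\,dy\le5\int|\partial_yf|^2\tilde\rho\,dy. \tag{29}$$

It remains to control the variance of $\bar f$ under $\rho_0$. Choose definable $u_1(z),\dots,u_{n-1}(z)\in[1/4,1/2]$ so that each $D_zT(z,u)$, $u\in[1/4,1/2]$, is a combination of the $D_zT(z,u_i(z))$ with coefficients in $[-1,1]$. A basis of maximal volume in their span has this property, by Cramer's rule. Let $g(z)=(u_i(z),T(z,u_i(z)))_i$. Wherever $g$ is $C^1$, the chain rule and $\partial_uT\le2$ give
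$$|D_zT(z,u)\,\xi|\le C|Dg(z)\,\xi|\qquad\text{for all }\xi\text{ and all }u\in[1/4,1/2]. \tag{30}$$

We now use the uniform parametrization theorem (Pila and Wilkie, 2006, Section 5). It covers the graph of $g$ by boundedly many images of $C^1$ maps $(\chi,g\circ\chi)$ on $(0,1)^{n-1}$, definable in the parameter, with first derivatives bounded by one. By Sard's theorem and definable choice, we may restrict each $\chi$ to an open definable set on which it is a diffeomorphism, so that the images are disjoint and cover almost all of the base. By (30),
$$|\nabla(\bar f\circ\chi)|^2\le C\int_0^1|\nabla f|^2(\chi,T(\chi,u))\,du.$$
Apply the induction hypothesis to $(\rho_0\circ\chi)|\det D\chi|$, extended by zero. On the image of each resulting piece, this bounds $\inf_c\int(\bar f-c)^2\rho_0\,dz$ by the energy of $f$ on the part of the band above it. With (29), this proves (ii). □

#### 8.4.3 Proof of Lemma 2

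Divide each face of $[-1,1]^p$ into $\ell^{p-1}$ equal cubes, and project them radially onto $S_r$. This gives charts on $(0,1)^{p-1}$ with derivatives bounded by $Cr/\ell$. The densities of $\mu_r$ in these charts belong to one definable family, whose parameters are $r$ and the size and position of the small cube.

Lemma 8(ii) gives pieces with Poincaré constant at most $Cr^2/\ell^2$, with $C$ independent of $\ell$. Replacing the mean by a median costs a factor of at most two. Fix $\ell$ large. As $r$ varies, each piece sweeps out a definable set, whose slices are eventually always empty or always nonempty. Keep the latter sets. The inequality extends from $C^1(S_r)$ to $H^1(S_r)$ by density. □

#### 8.4.4 Proof of Lemma 1

Apply Lemma 8(i) to $1_H\mu_r$ in the same charts, with $\ell=1$. Let $\Omega$ be the disjoint union of one cube for each eventually nonempty piece. Let $v(r)$ be a constant multiple of the sum of their numbers $m$. It is definable, and so is $C^2$ for large $r$.

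We obtain definable curves $\gamma_u(r)=r\theta_u(r)$ with $|\theta_u|=1$, and uniformly bounded definable weights $e_u(r)>0$, such that $u\mapsto\gamma_u(r)$ is injective and
$$\langle f\rangle_r=\int_\Omega f(\gamma_u(r))\,e_u(r)\,du.$$
Each $e_u$ has a limit $e_u(\infty)$, and $\int e_u(r)\,du$ is bounded below. Choose the constant in $v$ so that $\int e_u(\infty)\,du=1$. Then $\mu_r(H)/v(r)\to1$.

Put $a_u=r|\theta_u'|$. A uniformly bounded number of cut points divide $[R_0,\infty)$ into intervals on which $e_u$ and the coordinates of $\theta_u$ are $C^1$ and monotone, and on which either $a_u\le1$ or $a_u>1$. Call intervals of the first kind *good*. It follows that $e_u$ has uniformly bounded variation, and that $\int a_u\,dr/r\le C$. Since $a_u$ is definable, it tends to zero. Define $a(\gamma_u(r))=\min(a_u(r),1)$. Then $a/(rv)$ is integrable over $H\cap\{r>R_0\}$.

*(a)* By approximation, we may take $f$ smooth. On intervals that are not good, $|\partial_rf|\le a|\nabla f|$. On good intervals, $|\partial_rf-(f\circ\gamma_u)'|\le a|\nabla f|$, and we integrate $(f\circ\gamma_u)'e_u$ by parts.

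The boundary terms at $R$ and $R'$ give $\langle f\rangle_{R'}-\langle f\rangle_R$, except for those $u$ for which $R$ or $R'$ is not in a good interval. These $u$ have measure at most $\eta(R)$. All other terms are bounded by $\int_{[R,R']}\varphi\,dM$, where $M$ is the integral over $u$ of $|de_u|$ plus a point mass of constant size at each cut point. This measure is finite, which proves (4).

*(b)* By approximation, we may take $f$ Lipschitz with compact support. Fix $\kappa>0$. Let $\Omega_R$ be the set of $u$ such that, on $[R,\infty)$, the curve $\gamma_u$ is $C^1$, $|\gamma_u'|^2\le1+\kappa$, and $e_u(R)\le(1+\kappa)e_u(r)$. Every $u$ with $e_u(\infty)>0$ eventually lies in $\Omega_R$. So $\int_{\Omega\setminus\Omega_R}e_u(R)\,du\to0$.

For $u\in\Omega_R$, Cauchy–Schwarz along the curve gives
$$f(\gamma_u(R))^2\,e_u(R)\le(1+\kappa)^2\,\psi(R)\int_R^\infty|\nabla f(\gamma_u(r))|^2\,e_u(r)\,v(r)\,dr.$$
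Integrate over $u$ and divide by $(1+\kappa)^2$. Since $\langle f^2\rangle_R\le1+o(1)$ and $\kappa$ is arbitrary, (5) follows. □

## References

E. Aghion, D. A. Kessler, and E. Barkai. From non-normalizable Boltzmann–Gibbs statistics to infinite-ergodic theory. *Physical Review Letters*, 122:010601, 2019.

A. Ali, J. Z. Kolter, and R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. In *AISTATS*, 2019.

N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

E. Bouin, J. Dolbeault, and C. Schmeiser. Diffusion with very weak confinement. arXiv:1901.08323, 2019.

R. Cluckers and D. J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Mathematical Journal*, 156, 2011.

A. S. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *Journal of the Royal Statistical Society, Series B*, 79, 2017.

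E. B. Davies. Heat kernel bounds, conservation of probability and the Feller property. *Journal d'Analyse Mathématique*, 58, 1992.

Y. Derriennic. Lois "zéro ou deux" pour les processus de Markov. *Annales de l'Institut Henri Poincaré B*, 12, 1976.

L. van den Dries. T-convexity and tame extensions II. *Journal of Symbolic Logic*, 62, 1997.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

L. van den Dries, A. Macintyre, and D. Marker. The elementary theory of restricted analytic fields with exponentiation. *Annals of Mathematics*, 140, 1994.

M. Fornasier, L. Sun, and R. Ward. Large-time analysis of the Langevin dynamics for energies fulfilling Polyak–Łojasiewicz conditions. arXiv:2510.24925, 2025.

M. Fukushima, Y. Oshima, and M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*. De Gruyter, second edition, 2011.

A. Grigor'yan and L. Saloff-Coste. Heat kernel on manifolds with ends. *Annales de l'Institut Fourier*, 59, 2009.

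Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. In *NeurIPS*, 2020.

K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48, 1998.

M. Larsson. Langevin dynamics along the zero set of real-analytic potentials. arXiv:2608.09840, 2026.

P. Li. Large time behavior of the heat equation on complete manifolds with non-negative Ricci curvature. *Annals of Mathematics*, 124, 1986.

P. Li and L.-F. Tam. Harmonic functions and the structure of complete manifolds. *Journal of Differential Geometry*, 35, 1992.

S. Lifson and J. L. Jackson. On the self-diffusion of ions in a polyelectrolyte solution. *Journal of Chemical Physics*, 36, 1962.

T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Annals of Probability*, 14, 1986.

D. Maclaurin, D. Duvenaud, and R. P. Adams. Early stopping is nonparametric variational inference. arXiv:1504.01344, 2015.

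G. Menon, A. J. Stromme, and A. Vacher. On the implicit regularization of Langevin dynamics with projected noise. arXiv:2602.12257, 2026.

J. Moser. On Harnack's theorem for elliptic differential equations. *Communications on Pure and Applied Mathematics*, 14, 1961.

J. Pila and A. J. Wilkie. The rational points of a definable set. *Duke Mathematical Journal*, 133, 2006.

R. G. Pinsky. *Positive Harmonic Functions and Diffusion*. Cambridge University Press, 1995.

M. Rosenlicht. The rank of a Hardy field. *Transactions of the American Mathematical Society*, 280, 1983.

D. Sahoo, A. Ali, and E. Dobriban. Computationally efficient posterior inference with Langevin Monte Carlo and early stopping. Manuscript.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *Journal of Machine Learning Research*, 19, 2018.

K.-T. Sturm. Analysis on local Dirichlet spaces I. *Journal für die reine und angewandte Mathematik*, 456, 1994.

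A. Valette and G. Valette. Poincaré inequality on subanalytic sets. arXiv:2010.11529, 2020.

A. Valette and G. Valette. Uniform Poincaré inequality in o-minimal structures. arXiv:2111.05019, 2021.
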